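# How many inner iterations can a conjugate gradient method with a closed-form stepsize afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labat and Idier proved the convergence of a family of conjugate gradient methods whose stepsize results from a fixed number of majorize-minimize iterations. We let this number, $I_k$, vary and become unbounded. The objective is differentiable, its initial level set is bounded, and it admits quadratic majorants with uniformly bounded spectra. For nondecreasing $I_k$, we show that the Polak-Ribière-Polyak method guarantees $\liminf\|g_k\|=0$ if and only if $\sum 1/I_k=\infty$. Sufficiency requires no Lipschitz condition on the gradient, and necessity holds in three variables even under such a condition. For the Liu-Storey method with a Lipschitz gradient, the threshold has order $\log k$: a small multiple is safe and a large one is not. For convex objectives, $I_k$ is unrestricted and $g_k\to0$, provided that the method stays away from the Hestenes-Stiefel formula or that the convexity is strong.

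**Key Words.** Conjugate gradient methods, global convergence, stepsize formula, majorize-minimize line search, counterexamples.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}J(x),\tag{1}$$

where $J$ is differentiable. Write $g_k=\nabla J(x_k)$ and $y_k=g_{k+1}-g_k$. The conjugate gradient (CG) methods under study are those of Labat and Idier (Ref. 1):

$$x_{k+1}=x_k+\alpha_kd_k,\qquad c_k=-g_k+\beta_kd_{k-1},\qquad d_k=\begin{cases}c_k&\text{if }g_k^\top c_k\le0,\\-c_k&\text{otherwise.}\end{cases}\tag{2}$$

Here $c_0=-g_0$ and, for $k\ge1$,

$$\beta_k=g_k^\top y_{k-1}/D_k,\qquad D_k=(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kd_{k-1}^\top y_{k-1}-\omega_kd_{k-1}^\top g_{k-1},\tag{3}$$

with $\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$. We set $\beta_k=0$ if $D_k=0$. The choices $(\mu_k,\omega_k)=(0,0)$, $(0,1)$ and $(1,0)$ give the Polak-Ribière-Polyak (PRP), Liu-Storey (LS) and Hestenes-Stiefel (HS) methods.

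The stepsize is zero if $d_k=0$. Otherwise it is produced by $I_k\ge1$ inner iterations:

$$\alpha_k^0=0,\qquad \alpha_k^{i+1}=\alpha_k^i-\theta\,\frac{d_k^\top\nabla J(x_k+\alpha_k^id_k)}{d_k^\top Q_k^id_k},\qquad \alpha_k=\alpha_k^{I_k}.\tag{4}$$

Throughout, $\theta\in(0,2)$, and the $Q_k^i$ are symmetric matrices whose eigenvalues lie in a fixed interval $[\nu_1,\nu_2]$ with $\nu_1>0$.

The case $I_k=1$ is due to Sun and Zhang (Ref. 2) and to Chen and Sun (Ref. 3). Theorem 4.1 of Ref. 1 treats any constant $I_k=I$. It assumes a bounded level set, a Lipschitz gradient, and that the $Q_k^i$ define quadratic majorants of $J$. It concludes that $\liminf\|g_k\|=0$ when $\mu_k=0$, and for the whole family when $J$ is strongly convex. The constants in its proof deteriorate exponentially with $I$.

The same kind of stepsize was later adapted to subspace methods (Ref. 4) and to barrier functions (Ref. 5), again with a number of inner iterations fixed in advance. Other analyses of PRP use constant stepsizes (Ref. 6), a special line search (Ref. 7), or restarts (Ref. 8). At the opposite extreme, Powell (Ref. 9) showed that PRP can cycle near nonstationary points when the line search is exact. As far as we know, the range between a fixed number of inner iterations and an exact search has not been studied.

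This paper locates the transition. Let $\bar I_k=\max_{j\le k}I_j$. We keep the bounded level set and the majorants of Ref. 1, and obtain the following results.

- Let $\mu_k=0$ and $\sup\omega_k<1$, as for PRP. Then $\sum1/\bar I_k=\infty$ implies $\liminf\|g_k\|=0$, without any Lipschitz assumption (Theorem 4.1). For every nondecreasing sequence with $\sum1/I_k<\infty$, there is a counterexample in $\mathbb R^3$ with a Lipschitz gradient (Theorem 5.1).
- Let $\mu_k=0$ with arbitrary $\omega_k$, as for LS, and let the gradient be Lipschitz. Then the same conclusion holds if $I_k$ is at most a small multiple of $\log k$, plus a constant (Theorem 4.1). LS can fail in $\mathbb R^2$ if $I_k$ is at least a large multiple of $\log(k+2)$ (Theorem 5.2).
- Let $J$ be convex with $\sup\mu_k<1$, or strongly convex. Then $g_k\to0$ for every sequence $I_k$ (Theorem 4.2).

Theorems 4.1 and 4.2 together contain the main theorem of Ref. 1.

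Our positive results use a classical observation: short steps make $\beta_k$ small. It is the Property $(*)$ of Gilbert and Nocedal (Ref. 10), and it also underlies Refs. 1–3. The counterexamples follow Powell's plan of prescribing an orbit and then fitting an objective to it, as do the quasi-Newton examples of Dai (Ref. 11) and Diao (Ref. 12). The orbits in those works degenerate geometrically. Ours must accommodate an arbitrarily slowly convergent series, and every line search must end at the right point after a prescribed number of iterations.

Section 2 states the assumptions, and Section 3 estimates the inner iterations. Convergence is proved in Section 4, and the counterexamples are built in Section 5. Section 6 discusses the consequences and the remaining gaps.

## 2 Preliminaries

The level set $\mathcal L=\{x: J(x)\le J(x_0)\}$ is always assumed bounded, so it is compact. Let $\mathcal N$ be an open set containing it, not necessarily convex. The first assumption is in force throughout Sections 2–4.

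**Assumption 1.** *For all $k,i$ and all $x,x'\in\mathcal N$,*

$$J(x')\le J(x)+\nabla J(x)^\top(x'-x)+\tfrac12(x'-x)^\top Q_k^i(x'-x).\tag{5}$$

The next two assumptions are used only where stated.

**Assumption 2.** *$\nabla J$ is $L$-Lipschitz on $\mathcal N$, with $L>0$. In this case we put $\rho=1+\theta L/\nu_1$.*

**Assumption 3.** *There is $\lambda\ge0$ such that $(\nabla J(x)-\nabla J(x'))^\top(x-x')\ge\lambda\|x-x'\|^2$ for all $x,x'\in\mathcal N$.*

Assumption 1 does not imply Assumption 2. For example, $\|x\|^2-\|x\|^{3/2}$ satisfies (5) with $Q_k^i=2\,\mathrm{Id}$. It does imply a weaker property.

**Lemma 2.1.** *$\nabla J$ is continuous on $\mathcal N$. For every $\eta>0$ there is $M$ such that*

$$\|\nabla J(x)-\nabla J(x')\|\le\eta+M\|x-x'\|,\qquad x,x'\in\mathcal L.\tag{6}$$

*Under Assumption 2, (6) holds with $(\eta,M)=(0,L)$.*

*Proof.* On any open ball in $\mathcal N$, the function $x^\top Q_0^0x/2-J(x)$ lies above its tangent planes, so it is convex. A differentiable convex function on an open convex set is $C^1$ (Ref. 13, Corollary 25.5.1). Hence $\nabla J$ is bounded and uniformly continuous on $\mathcal L$, which gives (6). □

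## 3 Properties of the stepsize series

We measure steps by arclength. If $d_k\ne0$, put $u_k=d_k/\|d_k\|$, $f(s)=J(x_k+su_k)$ and $s^i=\alpha_k^i\|d_k\|$. Then (4) becomes

$$s^{i+1}=s^i-h_if'(s^i),\qquad h_i=\theta/u_k^\top Q_k^iu_k\in[\theta/\nu_2,\ \theta/\nu_1].\tag{7}$$

The initial slope, final slope, step length and decrease are described by

$$t_k=-f'(0)\ge0,\qquad \tau_k=f'(s^{I_k}),\qquad \sigma_k=|s^{I_k}|,\qquad \Delta_k=J(x_k)-J(x_{k+1}).$$

All four are set to zero if $d_k=0$. Note that $t_k=0$ implies $y_k=0$, and hence $\beta_{k+1}=0$.

The first lemma is a quantitative form of Lemma 3.1 in Ref. 1.

**Lemma 3.1.** *The segment between two consecutive inner iterates lies in $\mathcal L$, and*

$$f(s^i)-f(s^{i+1})\ge(1-\theta/2)\,h_if'(s^i)^2.\tag{8}$$

*Proof.* Suppose inductively that $x_k+s^iu_k\in\mathcal L$. Let $s(r)=s^i-rh_if'(s^i)$ for $r\in[0,1]$. Whenever $x_k+s(r)u_k\in\mathcal N$, (5) gives

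$$f(s(r))\le f(s^i)-r(1-r\theta/2)h_if'(s^i)^2\le f(s^i).$$

So the values of $r$ for which this point lies in $\mathcal L$ form a nonempty, open and closed subset of $[0,1]$. Taking $r=1$ gives (8). □

In particular, $\Delta_k\ge0$ and $\sum\Delta_k\le J(x_0)-\min J$.

**Lemma 3.2.** *Let $C_1=(1-\theta/2)\theta/\nu_2$ and $C_2=(1-\theta/2)\nu_1/\theta$. If (6) holds, then*

$$t_k^2\le\frac{\Delta_k}{C_1},\qquad |\tau_k|\le\eta+\Big(1+\frac{M\theta}{\nu_1}\Big)\sqrt{\frac{\Delta_k}{C_1}},\qquad \|y_k\|\le\eta+M\sqrt{\frac{I_k\Delta_k}{C_2}}.\tag{9}$$

*Under Assumption 2, we also have*

$$\|y_k\|\le(\rho^{I_k}-1)\,t_k.\tag{10}$$

*Proof.* Summing (8) over $i<I_k$ gives

$$\Delta_k\ge C_1\sum_if'(s^i)^2,\qquad \Delta_k\ge C_2\sum_i(s^{i+1}-s^i)^2\ge C_2\sigma_k^2/I_k.$$

This proves the bound on $t_k$. Applying (6) to the last inner step bounds $\tau_k$, and applying it to the whole step bounds $y_k$.

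Under Assumption 2, $|f'(s^{i+1})|\le\rho|f'(s^i)|$. Hence $L\sigma_k\le(\rho-1)\sum_{i<I_k}\rho^it_k=(\rho^{I_k}-1)t_k$, which gives (10). □

## 4 Global convergence

When $I_k$ is unbounded, (9) does not show that $y_k\to0$, so the argument of Ref. 1 is unavailable. We average the growth of $\|d_k\|/\|g_k\|$ on a logarithmic scale instead.

**Lemma 4.1.** *Let $\Lambda_k\ge2$ be nondecreasing and $w_k>0$ nonincreasing. Let $R_{-1}=1$, and suppose that $R_k\ge1$ and $z_k,\zeta_k\ge0$ satisfy*

$$R_k\le\max\{\Lambda_k,\ 1+z_kR_{k-1}\},\qquad R_k\zeta_k\ge1,\qquad 0\le k<K.\tag{11}$$

*Then $\sum_{k<K}w_k\le\sum_{k<K}w_k(6z_k^2+\Lambda_k^2\zeta_k^2)$.*

*Proof.* Put $E_{-1}=0$ and $E_k=\max\{0,\log(R_k/\Lambda_k)\}$. If $R_k\le\Lambda_k$, then $E_k=0$ and $\Lambda_k\zeta_k\ge1$. Otherwise $R_k\le2(R_k-1)\le2z_kR_{k-1}$, so

$$E_k-E_{k-1}\le\log(2z_k)\le6z_k^2-1.$$

In both cases,

$$1+E_k-E_{k-1}\le6z_k^2+\Lambda_k^2\zeta_k^2.$$

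Multiply by $w_k$ and sum. Summation by parts shows that $\sum_{k<K}w_k(E_k-E_{k-1})\ge0$. □

**Lemma 4.2.** *Let $\mu_k=0$ for all $k$, and let $\varepsilon=\min_{k\le K}\|g_k\|>0$. For $0\le k<K$, put*

$$R_k=1+\frac{|\beta_{k+1}|\,\|d_k\|}{\|g_{k+1}\|},\qquad z_k=\frac{\|y_k\|}{\chi\varepsilon},\qquad \zeta_k=\frac{t_{k+1}+|\tau_k|}{\varepsilon}.$$

*Then (11) holds in each of the following cases:*

(i) *$\chi=1-\sup\omega_k>0$ and $\Lambda_k=2$;*

(ii) *Assumption 2 holds, $\chi=1$ and $\Lambda_k=2\rho^{\bar I_k}$.*

*Proof.* By (2), $\|d_k\|\le R_{k-1}\|g_k\|$ for $0\le k\le K$. Moreover,

$$\|g_{k+1}\|^2=-g_{k+1}^\top c_{k+1}+\beta_{k+1}g_{k+1}^\top d_k\le\|g_{k+1}\|\,R_k\,(t_{k+1}+|\tau_k|).$$

Hence $R_k\zeta_k\ge1$.

If $t_k=0$, then $R_k=1$. Otherwise,

$$R_k\le1+\|y_k\|\,\|d_k\|/D_{k+1},\qquad D_{k+1}=(1-\omega_{k+1})\|g_k\|^2+\omega_{k+1}t_k\|d_k\|.$$

In case (i), $D_{k+1}\ge\chi\|g_k\|^2$, so $R_k\le1+z_kR_{k-1}$. In case (ii), $D_{k+1}\ge\min\{\|g_k\|^2,t_k\|d_k\|\}$. Thus $R_k\le1+\max\{z_kR_{k-1},\|y_k\|/t_k\}$, and (10) concludes. □

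**Theorem 4.1.** *Let $x_k$ be generated by (2)–(4) with $\mu_k=0$ for all $k$, under Assumption 1. Consider the two cases*

(i) *$\sup\omega_k<1$, with $w_k=1/\bar I_k$;*

(ii) *Assumption 2 holds and $\omega_k\in[0,1]$ is arbitrary, with $w_k=\rho^{-2\bar I_k}$.*

*In either case, $\sum w_k=\infty$ implies $\liminf_{k\to\infty}\|g_k\|=0$. Under Assumption 2, we have in either case, for all $K\ge1$,*

$$\min_{k\le K}\|g_k\|^2\le C\,\frac{J(x_0)-\min J}{\sum_{k<K}w_k}.\tag{12}$$

*The constant $C$ depends only on $\theta,\nu_1,\nu_2,L$ and, in case (i), on $\sup\omega_k$.*

*Proof.* If some $g_k$ vanishes, then the sequence is constant from that index on. We may therefore assume $g_k\ne0$ for the indices considered. Let $(\eta,M)$ satisfy (6), with $(\eta,M)=(0,L)$ under Assumption 2. Lemmas 4.1 and 4.2 give

$$\min_{k\le K}\|g_k\|^2\sum_{k<K}w_k\le\sum_{k<K}w_k\Big(\frac{6\|y_k\|^2}{\chi^2}+\Lambda_k^2(t_{k+1}+|\tau_k|)^2\Big).$$

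In both cases, $w_k\Lambda_k^2\le4$. Also, $w_kI_k$ is at most $1$ in case (i), and at most $1/(2e\log\rho)$ in case (ii). Inserting (9) and summing the $\Delta_k$, we obtain

$$\min_{k\le K}\|g_k\|^2\le C'\eta^2+C\,\frac{J(x_0)-\min J}{\sum_{k<K}w_k}.$$

Here $C'$ depends only on $\chi$, and $C$ only on $\chi,\theta,\nu_1,\nu_2,M$. For $\eta=0$, this is (12). In general, let $K\to\infty$ and then $\eta\to0$. This gives $\inf_k\|g_k\|=0$. □

Convexity removes the restriction on $I_k$.

**Theorem 4.2.** *Let $x_k$ be generated by (2)–(4) under Assumptions 1 and 3. Suppose that $\sup\mu_k<1$ or $\lambda>0$. Then, for every sequence $I_k\ge1$, we have $J(x_k)\to\min J$ and $g_k\to0$.*

*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$, and let $G$ bound $\|\nabla J\|$ on $\mathcal L$. By (9), $t_k\to0$. Since $t_k=0$ implies $t_{k+1}=\|g_{k+1}\|\ge\gamma$, we have $t_k>0$ for all large $k$. We consider only such $k$.

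The function $f$ is convex on the interval swept by the inner iterates. Hence $C_1t_k^2\le\Delta_k\le t_ks^{I_k}$, so $s^{I_k}=\sigma_k\ge C_1t_k$. Adding (5) to the same inequality with $x$ and $x'$ exchanged bounds the difference quotients of $f'$ above by $\theta/h_i$. They are also nonnegative. Therefore $f'(s^{i+1})=(1-\vartheta_i)f'(s^i)$ with $\vartheta_i\in[0,\theta]$, and

$$|\tau_k|\le t_k.$$

Put $m_k=t_k\|d_k\|$. Assumption 3 gives $d_k^\top y_k\ge\lambda\sigma_k\|d_k\|\ge\lambda C_1m_k$. Consequently,

$$D_{k+1}\ge c\min\{\gamma^2,m_k\},\qquad c=\inf_j(1-\mu_j+\mu_j\lambda C_1)>0.\tag{13}$$

We next show that $y_k\to0$. Let $(x,x')$ be a cluster point of $(x_k,x_{k+1})$. Since $y_k^\top(x_{k+1}-x_k)=\sigma_k(t_k+\tau_k)\to0$, we have $(\nabla J(x')-\nabla J(x))^\top(x'-x)=0$. The segment $[x,x']$ lies in $\mathcal L$, so it has a convex open neighborhood in $\mathcal N$. There $J$ is convex, and it is affine on the segment. Both $x$ and $x'$ thus minimize $J(\cdot)-\nabla J(x)^\top(\cdot)$ on this neighborhood. So $\nabla J(x')=\nabla J(x)$, as required.

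By (2), (13) and $|\tau_k|\le t_k$,

$$\big|m_{k+1}-\|g_{k+1}\|^2\big|\le|\beta_{k+1}|\,m_k\le\frac Gc\,\|y_k\|\max\{1,m_k/\gamma^2\}.$$

It follows that $m_k$ is bounded, and then that $m_k\ge\gamma^2/2$ eventually. Now (13) gives $\beta_k\to0$, so $\|d_k\|$ is bounded. This contradicts $m_k/\|d_k\|=t_k\to0$.

Hence the sequence has a stationary cluster point $x^*$. Let $\hat x$ be a global minimizer. Apply Assumption 3 with $x'=x^*$ and with $x'=\hat x$. It shows that the derivative of $J$ along $[x^*,\hat x]$ vanishes at every point of this segment that lies in $\mathcal N$. The subset of the segment on which $J=J(x^*)$ is therefore open and closed, so $J(x^*)=J(\hat x)$. Thus $J(x_k)\to\min J$. All cluster points are minimizers, and $g_k\to0$. □

## 5 Counterexamples

In this section, we fix $\theta\in(0,2)$ and $0<L\le\nu$, and take $Q_k^i=\nu\,\mathrm{Id}$. Any coercive function with an $L$-Lipschitz gradient then has bounded level sets and satisfies Assumptions 1 and 2 with $\mathcal N=\mathbb R^n$. The auxiliary symbols of Section 4 are no longer needed, and some are reused.

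**Theorem 5.1.** *Let $\mu_k=0$, let $\omega_k\in[0,1]$ be any given sequence, and let $I_k$ be nondecreasing with $\sum1/I_k<\infty$. There are a coercive $J:\mathbb R^3\to\mathbb R$ with an $L$-Lipschitz gradient and a starting point for which (2)–(4) gives $\inf_k\|g_k\|>0$.*

**Theorem 5.2.** *There is $\Gamma$, depending only on $\theta,\nu,L$, with the following property. If $I_k\ge\Gamma\log(k+2)$ for all $k$, then there are a coercive $J:\mathbb R^2\to\mathbb R$ with an $L$-Lipschitz gradient and a starting point for which the LS method gives $\inf_k\|g_k\|>0$.*

In both examples $d_k=c_k$ for all $k$, so the sign change in (2) plays no part.

### 5.1 Scaling, bumps and delays

The iteration (7) now has the constant step $h=\theta/\nu$. Running the method on $aJ$ with step $h$ gives the same points as running it on $J$ with step $ah$. It therefore suffices to find an absolute constant $L_0\ge1$ and, for each $h\in(0,1/L_0]$, an example whose gradient is $L_0$-Lipschitz. For the original data, we then take $a=\min\{L,\nu/\theta\}/L_0$.

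Fix $\eta\in(0,1/2]$. Let $\psi$ be affine on $[0,\eta]$ and on $[\eta,1]$, with $\psi(0)=1$, $\psi(\eta)=-\eta$, and $\psi=0$ on $[1,\infty)$. Then

$$\int_0^1\psi=0,\qquad -\eta\le\psi(r)\le1-r\quad(0\le r\le1).$$

The *bump* with center $\bar x$, radius $R$ and vector $e$ is the function

$$x\mapsto\frac{e^\top(x-\bar x)}{\|x-\bar x\|}\int_0^{\|x-\bar x\|}\psi(r/R)\,dr,$$

with value $0$ at $\bar x$. It is supported in the ball of center $\bar x$ and radius $R$. Near the center, it equals $e^\top(x-\bar x)$ times an affine function of $\|x-\bar x\|/R$. Its gradient equals $e$ at $\bar x$, and is Lipschitz with constant $C_\eta\|e\|/R$. For a unit vector $u$, its derivative along the line $\bar x+su$ is

$$(e^\top u)\,\psi(|s|/R).\tag{14}$$

Consider countably many bumps with disjoint supports, with $\|e\|/R$ bounded and $R\to0$. The gradients of the partial sums share a Lipschitz constant and converge uniformly. The gradient of the full sum has the same Lipschitz constant.

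A bump can slow a line search by any required amount.

**Lemma 5.1.** *Let $f'<0$ on $[0,\sigma]$, and let $0<R<\min\{s_*,\sigma-s_*\}$. For $b\in[0,1]$, put*

$$f_b'(s)=f'(s)+b\,|f'(s_*)|\,\psi(|s-s_*|/R),$$

*and suppose that each $f_b'$ is $(1/h)$-Lipschitz on $[0,\sigma]$. Suppose that the iteration $s\mapsto s-hf'(s)$, started at $0$, reaches or passes $\sigma$ within $I$ steps. Then, for some $b$, the first $I$ iterates for $f_b$ lie in $[0,\sigma]$, and the $I$th equals $\sigma$.*

*Proof.* Extend $f_b'$ by constants outside $[0,\sigma]$. The map $T_b(s)=s-hf_b'(s)$ is nondecreasing and $T_b(0)>0$, so the orbit of $0$ is nondecreasing. We have $T_0^I(0)\ge\sigma$. Since $T_1(s_*)=s_*$, we also have $T_1^I(0)\le s_*$. The intermediate value theorem gives $b$. □

By (14), $f_b'$ is obtained by adding a bump with vector $b|f'(s_*)|u$, where $u$ is the direction of the edge. We call it a *delay*.

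### 5.2 Failure beyond the harmonic threshold

The orbit will move back and forth near a segment of the $\xi$-axis, in coordinates $(\xi,z,v)$. It will descend slowly on a function of the form $z+p(\xi)v$. Each change of direction takes four vertices and multiplies the slope of the orbit by a factor $\kappa$. The next lemma supplies the data for such a turn.

**Lemma 5.2.** *There are $\varepsilon,\kappa_*\in(0,1)$ with the following property. Put $p_0=p_4=P=5/\varepsilon$ and $W_0=\varepsilon^2/5$. For each $\kappa\in\{\kappa_*,1\}$, there are real $p_1,p_2,p_3$ and positive $W_1,\dots,W_4$ such that*

$$W_jp_j(p_j-p_{j-1})=\mp W_{j-1}(1+p_{j-1}^2),\tag{15}$$

*with the minus sign for $j=1$ and the plus sign for $j=2,3,4$, and*

$$W_4=\kappa W_0,\qquad \sum_{j=1}^4W_j(1,p_j)=(6(1+\kappa),\,0).\tag{16}$$

*There are also points $0=r_1<r_2<r_3<r_4<9$, at least $1$ apart, and a smooth function $\pi$ supported in $(-1,10)$ with $\pi(r_j)=p_j$, for which the following holds. Let $(Z,V)$ be the continuous path that starts from $(0,0)$ at $r=0$ and has slope*

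$$(6,0)-\sum_{1\le i\le j}W_i(1,p_i)\quad\text{on }[r_j,r_{j+1}],\qquad j=1,2,3.$$

*Then $V(r_4)=0$, and $(Z+\pi V)'\le-1/2$ on each of the three intervals.*

*Proof.* Set $(p_1,p_2,p_3)=(\varepsilon A,-B/\varepsilon,C/\varepsilon)$ and $q_j=W_j|p_j|/\varepsilon$. Then (15) reads

$$q_1=\frac{25+\varepsilon^2}{25-5\varepsilon^2A},\quad q_2=\frac{q_1(1+\varepsilon^2A^2)}{A(B+\varepsilon^2A)},\quad q_3=\frac{q_2(B^2+\varepsilon^2)}{B(B+C)},\quad q_4=\frac{q_3(C^2+\varepsilon^2)}{C(5-C)},$$

and (16) reads

$$q_4=\kappa,\qquad q_2-q_3=q_1+q_4,\qquad \frac{q_1}A+\varepsilon^2\Big(\frac{q_2}B+\frac{q_3}C+\frac{q_4}5\Big)=6(1+\kappa).$$

At $(\varepsilon,\kappa)=(0,1)$, these equations have the solution $(A,B,C)=(1/12,2,1)$, with $(q_1,q_2,q_3,q_4)=(1,6,4,1)$. There the last equation is $1/A=12$. With $A=1/12$ and $\varepsilon=0$, we have

$$q_4=\frac{12C}{(B+C)(5-C)},\qquad q_2-q_3=\frac{12}B-\frac{12}{B+C}.$$

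At $(B,C)=(2,1)$, the Jacobian of this pair is

$$\begin{pmatrix}-1/3&11/12\\-5/3&4/3\end{pmatrix},$$

with determinant $13/12$. The implicit function theorem gives a solution for all $(\varepsilon,\kappa)$ near $(0,1)$.

The slopes of $U=V/\varepsilon$ are $-q_1$, $q_3+q_4$ and $q_4$. Take $r_2=(q_3+2q_4)/q_1$, $r_3=r_2+1$ and $r_4=r_2+2$. Then $U\le0$ and $U(r_4)=0$.

As $(\varepsilon,\kappa)\to(0,1)$, we have $r_2\to6$ and $Z'\to-6$, and the slopes of $U$ tend to $-1,5,1$. The required values of $\tilde\pi=\varepsilon\pi$ at the $r_j$ tend to $0,-2,1,5$. We can thus choose $\tilde\pi$ with $-1/2\le\tilde\pi'\le0$ on $[0,r_2]$ and $\tilde\pi'\ge0$ on $[r_2,r_4]$. On the three intervals, $(\pi V)'=\tilde\pi'U+\tilde\pi U'$ is then at most

$$\tfrac12\cdot6+2+o(1),\qquad 1\cdot5+o(1),\qquad 5\cdot1+o(1),$$

respectively. So $(Z+\pi V)'\le-1+o(1)$. It remains to fix $\varepsilon$ and $1-\kappa_*$ small enough. □

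*Proof of Theorem 5.1.* The data of Lemma 5.2 are fixed once and for all. The positive constants $c,C$ and those in $O(\cdot)$ are absolute.

Steps 1–4 work for any sequence $a_n>0$ such that $\kappa_n=a_{n+1}/a_n\in\{\kappa_*,1\}$ and $\sum a_n$ is below a small absolute constant. Step 5 chooses this sequence. Until then, index $k$ stands for iteration $k_0+k$ of the method, where $k_0$ is also chosen in Step 5.

**Step 1: the polygon.** Let $\pi_1$ and $\pi_{\kappa_*}$ be the two functions of Lemma 5.2. Choose a smooth, compactly supported $p$ such that

- $p(\xi)=\pi_1(20-|\xi|)$ for $10\le|\xi|\le21$;
- $p(\xi)=\pi_{\kappa_*}(40-|\xi|)$ for $30\le|\xi|\le41$;
- $p(\xi)=P$ for $-53\le\xi\le-49$.

Put $F(\xi,z,v)=z+p(\xi)v$.

Edge $k$ will join $x_k$ to $x_{k+1}$. Start at a point $x_1$ with $\xi=-50$ and $v=0$, moving towards positive $\xi$. For $n\ge0$, edge $4n+1$ lies in the plane $v=0$, and $z$ decreases on it by $6a_n$ per unit of $\xi$ travelled. It crosses $\xi=0$ and ends at $|\xi|=20$ if $\kappa_n=1$, or at $|\xi|=40$ if $\kappa_n=\kappa_*$.

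The polygon then turns back. When $\xi$ has moved a distance $r\le r_4$ from this endpoint, $(z,v)$ has changed by $a_n(Z(r),V(r))$, where we use the data for $\kappa_n$. The vertices $x_{4n+1+j}$, $1\le j\le4$, correspond to $r=r_j$. Edge $4n+5$ continues in the new $\xi$-direction.

We translate the polygon in $z$ so that its height tends to $0$. Then $z$ and $v$ are $O(\sum a_n)$ on it.

Put $\delta_0=a_0$, and $\delta_k=a_n$ for $4n+1\le k\le4n+4$. For $k\ge1$, introduce

- $G_k=(0,1,p(\xi_k))$, where $\xi_k$ is the first coordinate of $x_k$;
- the vector $e_k$ parallel to edge $k$ with first component $1$;
- the number $w_k$ whose sign is the $\xi$-direction of edge $k$, with $|w_{4n+1+j}|=a_nW_j$ for $0\le j\le4$.

The definition of $w_k$ is consistent because $W_4=\kappa_nW_0$. The construction and (15)–(16) give, for $k\ge2$,

$$e_k=e_{k-1}-w_kG_k,\qquad \|G_k\|^2=G_k^\top G_{k-1}+\|G_{k-1}\|^2\,w_{k-1}/w_k.\tag{17}$$

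Define $e_0=e_1+w_1G_1$, so that the first identity also holds for $k=1$. Let $x_0=x_1-3e_0$, and let $u_k$ be the unit direction of travel on edge $k\ge0$.

On edge $0$, the derivative of $F$ along $e_0$ is

$$-6a_0+a_0W_0(1+P^2)=a_0(-1+\varepsilon^2/5).$$

Together with Lemma 5.2, this shows that $F$ decreases along every edge $k$ at a rate of at least $c\delta_k$. Its first and second derivatives along that edge are $O(\delta_k)$. All edges have length between $1$ and $C$.

**Step 2: gradients and directions.** For $k\ge1$, put $\hat g_k=G_k+\zeta_ke_{k-1}$, where $\zeta_k$ is defined by $\hat g_k^\top u_{k-1}=-\delta_k^3$. Since $G_k^\top e_{k-1}=O(\delta_k)$, we have $\zeta_k=O(\delta_k)$. Using (17), we get

$$\begin{aligned}\|\hat g_k\|^2&=\|G_k\|^2+O(\delta_k^2),\\ \hat g_{k+1}^\top\hat g_k&=G_{k+1}^\top G_k+O(\delta_k^2),\\ \hat g_k^\top e_k/w_k&=-\|G_k\|^2+O(\delta_k^2).\end{aligned}\tag{18}$$

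We look for gradients and directions of the form $g_k=\gamma_k\hat g_k$ and $d_k=\gamma_ke_k/w_k$, with $\gamma_k>0$. Then $g_k^\top d_k<0$, and

$$g_k+d_k=\gamma_k(\zeta_k+1/w_k)\,e_{k-1}.\tag{19}$$

For $k\ge2$, we have $D_k=\gamma_{k-1}^2\hat D_k$, where

$$\hat D_k=(1-\omega_k)\|\hat g_{k-1}\|^2-\omega_k\hat g_{k-1}^\top e_{k-1}/w_{k-1}=\|G_{k-1}\|^2+O(\delta_k^2).$$

By (19), the relation $d_k=-g_k+\beta_kd_{k-1}$ is equivalent to

$$\frac{\gamma_k}{\gamma_{k-1}}\,\|\hat g_k\|^2=\hat g_k^\top\hat g_{k-1}+\hat D_k\,w_{k-1}(\zeta_k+1/w_k).$$

This determines the ratio $\gamma_k/\gamma_{k-1}$, which is $1+O(\delta_k^2)$ by (17) and (18). Normalize the sequence by $\gamma_k\to1$. Since $\delta_k$ is nonincreasing and summable,

$$\gamma_k=1+O\Big(\sum_{j>k}\delta_j^2\Big)=1+O(\delta_k).$$

For the first edge, take $d_0=-g_0=Xe_0$. Then $D_1=\|g_0\|^2$, and the relation for $k=1$ becomes

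$$\|g_1\|^2/X=\gamma_1(\zeta_1+1/w_1)\|e_0\|^2-g_1^\top e_0.$$

This defines $X\in[c\delta_0,C\delta_0]$.

The prescribed data now satisfy the direction updates in (2)–(3) exactly, and $\|g_k\|\ge1/2$ for $k\ge1$. Also, $\nabla F(x_k)=G_k+O(\delta_k)$, because $v=O(\delta_k)$ at $x_k$. Hence, for $k\ge1$,

$$g_k-\nabla F(x_k)=O(\delta_k),\qquad g_k^\top u_{k-1}=-\gamma_k\delta_k^3,\qquad -C\delta_k\le g_k^\top u_k\le-c\delta_k.\tag{20}$$

**Step 3: fitting the gradients.** Let $\ell(x)=1+g_0^\top x$. Fix a smooth, compactly supported cutoff $\chi=\chi_1(\xi)\chi_2(z,v)$ with values in $[0,1]$. We require $\chi_2=1$ on $[-1,1]^2$. We also require that $\chi_1$ vanish for $\xi\le-52$, be nondecreasing on $[-52,-51]$, and equal $1$ on $[-51,50]$. Put

$$F_0=\ell+\chi\,(F-\ell).$$

The gradient and Hessian of $F_0$ are bounded by absolute constants. We have $\nabla F_0=g_0$ for $\xi\le-52$. Also, $F_0=F$ near every point of the polygon with $\xi>-51$.

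On edge $0$, both $F$ and $\ell$ decrease at a rate of at least $c\delta_0$, $\chi$ is nondecreasing, and $F<\ell$. Thus $F_0$ decreases along every edge $k\ge0$ at a rate of at least $c\delta_k$.

Mark the midpoint of each edge $k\ge1$, and the point of edge $0$ with $\xi=-50.5$. Consider the balls of radius $R_k=c'\delta_k$ around the vertices $x_k$, $k\ge1$, and around the marked point of each edge $k$. The value of $F_0$ at a center differs by at least $c\delta_k$ from its values at the other centers and on the edges not containing that center. For a small absolute $c'$, the balls are therefore disjoint, and each meets only the edges containing its center.

At each vertex $x_k$, $k\ge1$, add to $F_0$ the bump with radius $R_k$ and vector $g_k-\nabla F(x_k)$. Call the result $F_1$. Then $\nabla F_1(x_k)=g_k$ for all $k\ge0$. By (20), $\nabla F_1$ has an absolute Lipschitz constant once $\eta$ is fixed.

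**Step 4: the line searches.** Consider an edge with direction $u$ that is adjacent to $x_k$, $k\ge1$. At distance $s\le R_k$ from $x_k$, (14) shows that the slope of $F_1$ along this edge is

$$(1-\psi)\,\nabla F(x_k)^\top u+\psi\,g_k^\top u+O(\delta_ks),\qquad \psi=\psi(s/R_k).$$

On the outgoing edge, this is at most $-c\delta_k$ by (20), provided that the absolute constant $\eta$ is small enough. On the incoming edge, we use $1-\psi\ge s/R_k$ to bound it by

$$-\gamma_k\delta_k^3-c\delta_k\,s/R_k+O(\delta_ks)\le-c(\delta_k^3+s).$$

We can now count the inner iterations needed to cross edge $k$. Before the ball around $x_{k+1}$ is reached, each one advances by at least $ch\delta_k$. Inside that ball, each one multiplies $s+\delta_{k+1}^3$ by at most $1-ch$, where $s$ is the remaining distance. The endpoint is thus reached or passed after

$$O\big(h^{-1}\delta_k^{-1}+h^{-1}\log(1/\delta_k)\big)\le\Gamma_0/(h\delta_k)$$

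iterations, with $\Gamma_0$ absolute.

The slope at the marked point of edge $k$ is $O(\delta_k)$. Delays of radius $R_k$ at the marked points therefore preserve an absolute Lipschitz bound, whatever their parameters $b\in[0,1]$. Let $L_0$ be this bound plus $2$, and let $h\le1/L_0$.

Suppose that at least $\Gamma_0/(h\delta_k)$ inner iterations are prescribed on each edge $k$. Lemma 5.1 then gives a delay on each edge such that the line search stays on that edge and ends exactly at $x_{k+1}$. These choices are independent, since each delay meets only its own edge. Let $F_2$ be the resulting function.

**Step 5: the scales and the starting point.** We return to the original numbering of $I_k$. Put $b_n=\Gamma_0/(hI_{k_0+4n})$ and $a_0=b_0$. Let

$$a_{n+1}=\begin{cases}\kappa_*a_n&\text{if }\kappa_*a_n\ge b_{n+1},\\a_n&\text{otherwise.}\end{cases}$$

Since $b_n$ is nonincreasing, $a_n\ge b_n$. As $I_k$ is nondecreasing, this gives the condition of Step 4. Moreover, $a_{n+1}\le\kappa_*a_n+b_{n+1}/\kappa_*$, so

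$$\sum a_n\le\frac{1}{\kappa_*(1-\kappa_*)}\sum b_n.$$

Since $\sum1/I_k<\infty$, this is as small as required when $k_0$ is large.

Start the method at $x_0-h\big(\sum_{k<k_0}I_k\big)d_0$. The gradient equals $g_0$ on the segment from this point to $x_0$. The method therefore takes $k_0$ steps with $\beta=0$, and arrives at $x_0$ with direction $d_0$. It then follows the polygon, by Steps 2–4.

Finally, let $J=F_2+\operatorname{dist}(\cdot,\mathcal B)^2$, where $\mathcal B$ is a closed ball containing the whole trajectory. This leaves the iterates unchanged. The function $J$ is coercive because $F_2$ grows at most linearly, and its gradient is $L_0$-Lipschitz. The gradients at the iterates have norm at least $\min\{\|g_0\|,1/2\}$. □

### 5.3 Failure of the LS method beyond the logarithmic threshold

Here the mechanism is different. Each direction is almost tangent to a level curve, and the inner iterations amplify its very small initial slope.

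*Proof of Theorem 5.2.* We use a radial function $F$ on $\mathbb R^2$ with

$$\nabla F(x)=-\kappa(\|x\|)\,x/\|x\|^2\qquad(\|x\|\ge1).$$

The positive function $\kappa$ equals $1$ on $[1,\sqrt{10}]$, and $F$ is extended smoothly to the unit disc in a fixed way. We first choose the points $x_k$ and the values $\kappa_k=\kappa(\|x_k\|)$, and then interpolate $\kappa$.

**Step 1: one LS update.** Suppose that $x_k=p+su$ and $x_{k+1}=p+Su$, where $u=d_k/\|d_k\|$, $0\ne p\perp u$ and $0<s<S$. Suppose also that the gradients at these points are given by the formula above. Parametrize $\kappa_{k+1}$ by

$$\frac{\kappa_{k+1}}{\kappa_k}=1+\frac{s(B+S-s)}{\|x_k\|^2},\qquad -\frac{\|x_{k+1}\|^2}S\le B\le0.$$

On this range,

$$\frac{\|p\|^2(1-s/S)}{\|x_k\|^2}\le\frac{\kappa_{k+1}}{\kappa_k}\le1+\frac{s(S-s)}{\|x_k\|^2},\qquad \Big|\frac{\kappa_{k+1}}{\kappa_k}-1\Big|\le\frac sS\,\frac{\|x_{k+1}\|^2}{\|x_k\|^2}.\tag{21}$$

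Using $x_k^\top x_{k+1}=\|x_k\|^2+s(S-s)$, the LS formula gives

$$c_{k+1}=\kappa_{k+1}(x_{k+1}+Bu)/\|x_{k+1}\|^2\ne0.$$

Let $s'=x_{k+1}^\top c_{k+1}/\|c_{k+1}\|$. It depends continuously on $B$, and takes the values $0$ and $\|x_{k+1}\|$ at the two ends of the range.

If $\kappa$ equals $\kappa_{k+1}$ at the points where it is sampled, the next line search iterates the map

$$r\mapsto r+\frac{h\kappa_{k+1}\,r}{\|x_{k+1}\|^2-s'^2+r^2},\tag{22}$$

starting from $r=s'$. Its result after $I_{k+1}$ steps is continuous in $B$. It equals $0$ at one end of the range, and exceeds $\|x_{k+1}\|$ at the other.

Hence, if $\|x_{k+1}\|\ge1$, we can choose $B$ so that this result equals $S_{k+1}=1/(k+1)$. Then $0<s'<S_{k+1}$. So $d_{k+1}=c_{k+1}$, the new line misses the origin, and the construction can be repeated. We write $s_{k+1}=s'$.

**Step 2: the orbit.** Take

$$x_0=(1,1),\qquad x_1=(3,1),\qquad x_2=(5,2),\qquad g_0=(-1/2,0),\qquad \kappa_1=1.$$

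Then $g_1=-(3,1)/10$, $\beta_1=-1/5$ and $d_1=(2,1)/10$, which points towards $x_2$.

Apply Step 1 for $k=1,2,\dots$. For $k=1$, we have $\|p\|^2=1/5$, $s=7/\sqrt5$ and $S=12/\sqrt5$. So (21) gives $1/120\le\kappa_2\le17/10$. For $k\ge2$,

$$\|x_{k+1}\|^2=\|x_k\|^2+S_k^2-s_k^2,$$

and hence $29\le\|x_k\|^2\le30$.

We show by induction that $\kappa_2/2\le\kappa_k\le2\kappa_2$. Given this bound at index $k\ge2$, each step of the line search on edge $k$ multiplies $r$ by at least $1+c_0h$, where $c_0=1/7200$. For $\Gamma$ large enough in terms of $h$, we obtain

$$s_k/S_k\le(1+c_0h)^{-I_k}\le h/(10k^2)\qquad(k\ge2).$$

By (21),

$$|\kappa_{k+1}/\kappa_k-1|\le h/(5k^2).\tag{23}$$

Since $h\le1$, all partial products of these ratios lie in $[1/2,2]$. This closes the induction.

**Step 3: the objective.** Let $\kappa$ be affine on $[\sqrt{10},\sqrt{29}]$, with end values $1$ and $\kappa_2$. For $k\ge2$, let $\rho_k$ be the norm of the last but one inner iterate on edge $k$. Set $\kappa=\kappa_k$ on $[\|x_k\|,\rho_k]$, and let $\kappa$ be affine on $[\rho_k,\|x_{k+1}\|]$ with final value $\kappa_{k+1}$. Beyond $\lim\|x_k\|$, let $\kappa=\lim\kappa_k$.

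The line searches for $k\ge2$ are then exactly those of (22). The last but one iterate on edge $k$ has $r\le S_k/(1+c_0h)$. Hence $\|x_{k+1}\|-\rho_k\ge ch/k^2$, with $c$ absolute. By (23), $\kappa$ has an absolute Lipschitz constant, and so does $\nabla F$.

Add a bump of radius $1/4$ at $x_0$ with vector $(0,1/2)$. It produces the gradient $g_0$ without changing the slope along edge $0$. The slopes on edges $0$ and $1$ are below a negative absolute constant, so these edges are crossed in $O(1/h)$ inner iterations.

After enlarging $\Gamma$, Lemma 5.1 provides delays of radius $1/4$ at their midpoints that make the first two searches end at $x_1$ and $x_2$. The three balls are disjoint, and each meets only its own edge.

Adding the squared distance to the disc of radius $6$ centered at the origin gives a coercive function. Its gradient has an absolute Lipschitz constant $L_0$. The LS method follows the prescribed orbit, on which $\|g_k\|=\kappa_k/\|x_k\|\ge1/(240\sqrt{30})$ for $k\ge2$. □

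## 6 Discussion

### 6.1 The two thresholds

Theorems 4.1 and 5.1 combine into an exact criterion.

**Corollary 6.1.** *Let $\theta\in(0,2)$, $\mu_k=0$, $\sup\omega_k<1$, and let $I_k$ be nondecreasing. The following statements are equivalent.*

(a) *$\sum1/I_k=\infty$.*

(b) *In every dimension, $\liminf\|g_k\|=0$ for all $J$, $x_0$ and $Q_k^i$ that satisfy the standing hypotheses and Assumption 1.*

(c) *The same conclusion holds for all such problems in $\mathbb R^3$ that also satisfy Assumption 2.*

PRP thus tolerates $I_k$ of order $k\log k$, but not of order $k(\log k)^{1+\epsilon}$ with $\epsilon>0$. Under Assumption 2, LS converges when $I_k\le\log(k+2)/(2\log\rho)+O(1)$, and it can fail at a larger multiple of $\log(k+2)$. The two methods coincide under exact line searches, yet the numbers of inner iterations that they tolerate differ exponentially.

The positive results concern the sequence $I_k$ that is actually realized, so it may be chosen adaptively. For PRP, any stopping test for the inner loop is safe under Assumption 1, provided that the loop is capped at $k+1$ iterations. With constant $I$ and a Lipschitz gradient, the right-hand side of (12) for PRP is proportional to $I/K$.

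### 6.2 Remaining gaps

For LS, we have determined the order of the threshold but not its constant. The necessity of the harmonic condition is proved for nondecreasing sequences, and with objectives that have a Lipschitz gradient but need not be $C^2$. In the nonconvex case, the conclusion remains $\liminf\|g_k\|=0$, as in Ref. 1, and methods with $\mu_k>0$ are not covered.
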